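\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Which Coalitions Must Be Known?\\ A Short Proof for Shapley's Replica Economy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textbf{Abstract.}
Why can a handful of coalitions do the work of exponentially many? Consider Shapley's exchange economy with two goods, two types of $k$ agents each, and a common utility that is continuous, strictly increasing, strictly concave and homothetic. Liu proved that the smallest family of coalitions blocking every feasible noncore allocation has $2k+1$ members for $k\ge3$, three for $k=1$ and six for $k=2$. She also proved that every sufficient family contains, for each type, a coalition omitting just one agent of that type. We give a short, self-contained proof of these results. One vector identity handles all coalitions with unequal numbers of the two types. It leads to a utility-free test for sufficiency, from which the constructions and the lower bounds follow in a few lines each. We also reprove Liu's characterization of the core by provable objections, using soundness in place of cut elimination and Herbrand's theorem.
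\end{quote}

\tableofcontents

\bigskip
\noindent\hfill\begin{minipage}{0.6\textwidth}\small
``The most significant fact about this system is the economy of knowledge with which it operates\,\dots''\\[0.5ex]
---F. A. Hayek, ``The Use of Knowledge in Society'' (1945)
\end{minipage}

\section{Introduction}

Membership in the core is a condition on every coalition, but actual traders know the opportunities of only a few. \citet{liu} asks how many coalitions must be known to their members if every unstable proposal is to meet a justified objection. Her answer has two parts. The first is logical: the unopposed outcomes form the core exactly when each feasible noncore outcome is blocked by a known coalition. A family with this blocking property is an \emph{informational covering}. The second, her central result, finds a smallest covering in the two-type replica economy of \citet{s75}, where all agents share a homothetic utility (assumptions E1--E2 below). With $k\ge3$ agents of each type, its size is $2k+1$.

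This paper gives simpler proofs of both parts. The main device is easy to illustrate. Let $k=4$, and take a coalition with three agents of type~1 and one of type~2. Its endowment satisfies
\[
(3,1)+(5,5)=2\,(4,3).
\]
Adding a diagonal bundle has turned it into a multiple of the endowment of a coalition that omits one agent. Every coalition with unequal numbers of the two types can be padded in this way. By superadditivity, the two kinds of almost-grand coalition therefore impose the only relevant constraints on efficient equal-treatment allocations. What remains is to enforce efficiency and equal treatment, and this is a problem in linear algebra.

Section~\ref{sec:core} recalls the models. Section~\ref{sec:logic} states the logical result, and Section~\ref{sec:replica} the results on replica economies. All proofs are in the Appendix.

\subsection{Contribution and Related Literature}

\paragraph{Informational coverings.}
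Theorems~\ref{th:logic} and~\ref{th:replica}, including the families $\mathcal L_k$ and $\mathcal F_k$, are due to \citet{liu}, and hers is the only earlier proof we know. We retain her reduction to a homogeneous utility (reproved as Lemma~\ref{lem:block}), her test allocations and her dimension count. The simplification lies in three places.

First, Liu determines the core interval through four cases and two secant-slope functions, and returns to those functions to show that almost-grand coalitions are indispensable. The padding identity, a homogeneous way of using the same concavity, gives both facts at once. Second, she verifies two constructions and carries out two perturbation arguments, for $k=2$ and for $k\ge3$. We make one argument in each direction and obtain a description of \emph{all} coverings (Proposition~\ref{prop:test}), which her paper does not state. Third, her verification of $\mathcal F_k$ solves equations along two paths. We reduce it to that of $\mathcal L_k$ by comparing three signs.

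\paragraph{Replica cores and linear inequalities.}
Blocking by all traders but one goes back to \citet{e1881}, and the endpoints of the core in the present economy are due to \citet{s75}. Selecting the worst-treated agent of each type is the equal-treatment argument of \citet{ds63}. Condition~(B) of our test is the dual form of positive spanning, and the count $2k-1$ is an instance of the classical fact that positively spanning a space of dimension $d\ge1$ takes at least $d+1$ vectors \citep{d54}. We include its short proof. Work on small blocking coalitions, such as \citet{sd72} and \citet{be19}, limits the size of coalitions, whereas the issue here is their number.

\paragraph{Formal reasoning.}
Liu extracts a profitable deviation from a formal derivation. She uses cut elimination for games with transferable utility, and Herbrand's theorem followed by a syntactic substitution for exchange economies. We use the semantic counterpart of her substitution and apply it to the original derivation. Only the soundness of the rules of \citet{g35} is then needed, and one argument serves both models. Our metatheory is thus semantic, where hers is deliberately syntactic. The calculus and the conclusions about it are the same.

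\section{Games, Economies, and the Core: An Overview}\label{sec:core}

Let $N$ be a finite set of agents. Coalitions are nonempty subsets of $N$, and $\mathcal N_i$ is the family of those containing $i$. For $x\in\mathbb R^N$, write $x(S)=\sum_{i\in S}x_i$. We consider two models.

\paragraph{Integer TU games.}
Each coalition $S$ has a nonnegative integer worth $w(S)$. The set of \emph{outcomes} is $X=\{0,\dots,M\}^N$, where the integer $M$ is at least every $w(S)$. An outcome $z$ is \emph{feasible for $S$} if $z(S)\le w(S)$. Agent $i$ ranks outcomes by $z_i$.

\paragraph{Replica economies.}
For $k\ge1$, the economy $E_k$ has agents $N=N_k=\{1_r,2_r:1\le r\le k\}$ and satisfies:
\begin{itemize}
\item[\textbf{E1.}] The endowments are $e_{1_r}=(1,0)$ and $e_{2_r}=(0,1)$.
\item[\textbf{E2.}] All agents have the same continuous, strictly increasing, strictly concave and homothetic utility $u:\mathbb R^2_+\to\mathbb R$.
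\end{itemize}
The outcomes are the allocations, $X=(\mathbb R_+^2)^N$. A coalition with $\ell$ agents of type~1 and $m$ of type~2 has total endowment $\omega(S)=(\ell,m)$, called its \emph{profile}. An allocation $z$ is \emph{feasible for $S$} if $\sum_{i\in S}z_i\le\omega(S)$. Agent $i$ ranks allocations by $u(z_i)$.

\paragraph{The core.}
In either model, $S$ \emph{blocks} $z$ if some outcome feasible for $S$ is at least as good as $z$ for all its members and better for one. ``Feasible'' by itself means feasible for $N$. The \emph{core} consists of the feasible outcomes that no coalition blocks. Such outcomes exhaust the available resources, since otherwise $N$ would block.

A family $\mathcal K$ of coalitions is an \emph{informational covering} if every feasible noncore outcome is blocked by a member of $\mathcal K$. The least size of a covering is the \emph{minimum informational burden} $\mu$.

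\section{Formal Reasoning and the Core}\label{sec:logic}

The agents' language has atoms $F^S(y)$, read ``$y$ is feasible for $S$,'' and $y\succeq_S z$, read ``all members of $S$ find $y$ at least as good as $z$.'' Outcomes serve as their own names. We abbreviate $(y\succeq_{\{i\}}z)\wedge\neg(z\succeq_{\{i\}}y)$ to $y\succ_i z$. The rejection criterion of agent $i$ is
\[
\mathsf R_i(z):=\exists y\bigvee_{S\in\mathcal N_i}\bigl(F^S(y)\wedge(y\succeq_S z)\wedge(y\succ_i z)\bigr).
\]
For economies the language is first-order. For TU games it is propositional, and $\exists y$ stands for the finite disjunction over $y\in X$.

Derivations take place in Gentzen's classical sequent calculus, with weakening and cut, extended by the following non-logical axioms for named outcomes $a,b$:
\begin{itemize}
\item ${}\Rightarrow a\succeq_S b$ when the comparison is true, and ${}\Rightarrow\neg(a\succeq_S b)$ when it is false;
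\item in an economy, $F^S(b)\Rightarrow F^S(a)$ whenever $\sum_{j\in S}a_j\le\sum_{j\in S}b_j$.
\end{itemize}

Agent $i$ knows a family $\mathcal S_i\subseteq\mathcal N_i$ and holds a set of premises $\Gamma(\mathcal S_i)$. In a TU game, this set consists of whichever of $F^S(a)$ and $\neg F^S(a)$ is true, for each $S\in\mathcal S_i$ and $a\in X$. In an economy, it consists of the sentences $F^S(e)$ for $S\in\mathcal S_i$, where $e$ is the endowment allocation. She \emph{rejects} $z$ if $\Gamma(\mathcal S_i)\Rightarrow\mathsf R_i(z)$ is derivable. An outcome that nobody rejects is \emph{unopposed}.

The next statement contains Theorem~1 and Corollary~1 of \citet{liu}.

\begin{theorem}[\textbf{Rejection and blocking}]\label{th:logic}
Fix an integer TU game or an economy $E_k$ satisfying E1--E2, and let $\mathcal S_i\subseteq\mathcal N_i$ for all $i$. Agent $i$ rejects $z$ if and only if a member of $\mathcal S_i$ blocks $z$. Hence, with $\mathcal K=\bigcup_i\mathcal S_i$:
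\begin{itemize}
\item[(i)] If $\mathcal K$ is a covering, the unopposed feasible outcomes are exactly the core.
\item[(ii)] Any feasible noncore outcome that no member of $\mathcal K$ blocks is unopposed.
\end{itemize}
\end{theorem}

The reason is that an agent's premises are compatible with a world in which the coalitions she does not know can achieve nothing. Whatever she proves must hold in that world.

\section{Informational Coverings of Replica Economies}\label{sec:replica}

Call a coalition \emph{balanced} if its profile has the form $(\ell,\ell)$, and \emph{almost-grand} if its profile is $(k,k-1)$ or $(k-1,k)$. The transfers within types form the space
\[
\Delta=\Bigl\{\delta\in\mathbb R^{N_k}:\ \sum_r\delta_{1_r}=\sum_r\delta_{2_r}=0\Bigr\},\qquad \dim\Delta=2k-2.
\]

\begin{proposition}[\textbf{A test for coverings}]\label{prop:test}
Assume E1--E2 and let $k\ge1$. A family $\mathcal K$ is a covering of $E_k$ if and only if:
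\begin{itemize}
\item[(A)] it contains a coalition of profile $(k,k-1)$ and one of profile $(k-1,k)$;
\item[(B)] for every nonzero $\delta\in\Delta$, it contains a balanced $S$ with $\delta(S)<0$;
\item[(C)] it contains a balanced coalition.
\end{itemize}
\end{proposition}

Condition~(A) bounds the division between the types. Condition~(B) says that every redistribution within types hurts some known balanced coalition. Condition~(C) follows from~(B) unless $k=1$. None of the three involves $u$.

To describe Liu's families, put $2_{k+1}=2_1$ and consider two partitions of $N_k$ into pairs, together with two almost-grand coalitions:
\[
\mathcal M=\bigl\{\{1_r,2_r\}\bigr\}_{r=1}^k,\qquad
\mathcal M'=\bigl\{\{1_r,2_{r+1}\}\bigr\}_{r=1}^k,\qquad
\mathcal A=\bigl\{N_k\setminus\{1_k\},\,N_k\setminus\{2_k\}\bigr\}.
\]
Let $\mathcal L_k=\mathcal M\cup\mathcal M'\cup\mathcal A$. For $k\ge3$, the pairs $P=\{1_1,2_1\}\in\mathcal M$ and $Q=\{1_2,2_3\}\in\mathcal M'$ are disjoint, and we let
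\[
\mathcal F_k=\bigl(\mathcal L_k\setminus\{P,Q\}\bigr)\cup\{P\cup Q\}.
\]
Thus $|\mathcal L_1|=3$, $|\mathcal L_k|=2k+2$ for $k\ge2$, and $|\mathcal F_k|=2k+1$. The following is Theorem~2 of \citet{liu}.

\begin{theorem}[\textbf{The minimum informational burden}]\label{th:replica}
Assume E1--E2.
\begin{itemize}
\item[(i)] $\mathcal L_k$ is a covering of $E_k$ for all $k\ge1$. It has minimum size for $k=1,2$, so $\mu(E_1)=3$ and $\mu(E_2)=6$.
\item[(ii)] For $k\ge3$, $\mathcal F_k$ is a covering of minimum size, so $\mu(E_k)=2k+1$.
\item[(iii)] For all $k\ge1$, both profiles $(k,k-1)$ and $(k-1,k)$ occur in every covering of $E_k$.
\end{itemize}
\end{theorem}

Liu's bound of two premises per agent follows by her assignment. For $k\ge2$, give each pair in the family to its type-1 member, give $P\cup Q$ (if present) to $1_1$, and give both members of $\mathcal A$ to $2_1$. Nobody then holds more than two premises, and by Theorem~\ref{th:logic} the unopposed feasible allocations are the core. One premise per agent cannot suffice, because $\mu(E_k)>2k$.

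\section*{Appendix: Proofs}
\addcontentsline{toc}{section}{Appendix: Proofs}

We first choose a convenient scale for utility. By continuity and strict monotonicity, each bundle $p\in\mathbb R_+^2$ is indifferent to a unique diagonal bundle $(v(p),v(p))$. The function $v$ represents the same preferences as $u$ and satisfies $v(t,t)=t$. It is homogeneous of degree one by homotheticity. Moreover,
\begin{equation}\label{eq:super}
v(p+q)\ge v(p)+v(q),\quad\text{strictly if $p,q$ are nonzero and not proportional.}
\end{equation}
Indeed, for nonzero $p,q$, the bundle $(p+q)/(v(p)+v(q))$ is a convex combination, with positive weights, of $p/v(p)$ and $q/v(q)$. Both are indifferent to $(1,1)$, so strict concavity of $u$ gives \eqref{eq:super}.

The \emph{utility vector} $x$ of an allocation $z$ is given by $x_i=v(z_i)$. The \emph{slack} of $S$ at $z$ is $x(S)-v(\omega(S))$.

\begin{lemma}[\textbf{Blocking is negative slack}]\label{lem:block}
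A coalition blocks an allocation if and only if its slack is negative. In that case it can make all its members strictly better off.
\end{lemma}

\begin{proof}
If $S$ blocks $z$ by means of $y$, then $x(S)<\sum_{i\in S}v(y_i)\le v(\omega(S))$ by \eqref{eq:super} and monotonicity. Conversely, if the slack is negative, choose numbers $t_i>x_i$ for $i\in S$ with sum $v(\omega(S))$. The bundles $y_i=t_i\,\omega(S)/v(\omega(S))$ sum to $\omega(S)$, and $v(y_i)=t_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:logic}]
Suppose $S\in\mathcal S_i$ blocks $z$. Then some $a$ feasible for $S$ benefits $i$ and harms no member of $S$. In an economy this is Lemma~\ref{lem:block}. In a TU game $z(S)\le w(S)-1$, so we may add one unit to $z_i$. The sentence $F^S(a)$ is a premise or follows from $F^S(e)$ by an axiom, and the comparison axioms give $a\succeq_S z$ and $a\succ_i z$. The right rules for $\wedge$, $\vee$ and $\exists$ now derive $\mathsf R_i(z)$ from $\Gamma(\mathcal S_i)$.

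Conversely, interpret the language on $X$, giving names and comparisons their true meanings. Declare $F^S(a)$ true exactly when $S\in\mathcal S_i$ and $a$ is feasible for $S$. Every axiom and every sentence of $\Gamma(\mathcal S_i)$ is then true. Each rule of the calculus preserves the truth of sequents under all assignments to free variables, so every derivable sequent is true. If $i$ rejects $z$, it follows that $\mathsf R_i(z)$ is true in this interpretation. Hence some $S\in\mathcal S_i$ blocks $z$.

An outcome is therefore unopposed exactly when no member of $\mathcal K$ blocks it, which gives (i) and (ii).
\end{proof}

For $c\in[0,1]$, let $z(c)$ give $(c,c)$ to each agent of type~1 and $(1-c,1-c)$ to each agent of type~2. At $z(c)$, a coalition of profile $(\ell,m)$ has slack
\[
G_{\ell,m}(c)=\ell c+m(1-c)-v(\ell,m).
\]
In particular,
\begin{equation}\label{eq:three}
G_{\ell,\ell}(c)=0,\qquad G_{k,k-1}(c)=c-c^-,\qquad G_{k-1,k}(c)=c^+-c,
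\end{equation}
where $c^-=v(k,k-1)-(k-1)$ and $c^+=k-v(k-1,k)$. The numbers $v(k,k-1)$ and $v(k-1,k)$ exceed $k-1$ by monotonicity, and their sum is less than $2k-1$ by \eqref{eq:super}. Hence $0<c^-<c^+<1$.

\begin{lemma}[\textbf{Padding}]\label{lem:pad}
A coalition that is neither balanced nor almost-grand has strictly positive slack at $z(c)$ for every $c\in[c^-,c^+]$.
\end{lemma}

\begin{proof}
Let its profile be $(\ell,m)$ with $\ell>m$, and put $d=\ell-m$ and $t=dk-\ell$. Since $d\ge1$, $\ell\le k$ and $(d,\ell)\ne(1,k)$, we have $t>0$. Apply the strict form of \eqref{eq:super} to the identity
\[
(\ell,m)+(t,t)=d\,(k,k-1).
\]
It gives $v(\ell,m)<d\,v(k,k-1)-t=m+dc^-$, so $G_{\ell,m}(c)>d(c-c^-)\ge0$. The case $\ell<m$ follows by exchanging the goods and the types, which replaces $c$ by $1-c$ and $c^-$ by $1-c^+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
\emph{(If)} Let $z$ be feasible and blocked by no member of $\mathcal K$, with utility vector $x$. Let $c$ and $c'$ be the average utilities of the two types, and let $\delta\in\Delta$ record each agent's deviation from the average of her type. Feasibility and \eqref{eq:super} give $x(N_k)\le v(k,k)=k$, so $c+c'\le1$. For each $S\in\mathcal K$ of profile $(\ell,\ell)$, Lemma~\ref{lem:block} yields
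\[
0\le x(S)-\ell=\ell(c+c'-1)+\delta(S)\le\delta(S).
\]
Thus $\delta=0$ by (B), and then $c+c'=1$ by (C). So $z$ has the same utility vector, and the same slacks, as $z(c)$. By (A) and \eqref{eq:three}, $c\in[c^-,c^+]$. By \eqref{eq:three} and Lemma~\ref{lem:pad}, no slack is negative, and $z$ is in the core.

\emph{(Only if)} Let $\mathcal K$ be a covering. There are finitely many coalitions, so the positive slacks below all stay positive under small enough perturbations.

For (A), take $c$ slightly below $c^-$. By \eqref{eq:three} and Lemma~\ref{lem:pad}, the coalitions blocking $z(c)$ are exactly those of profile $(k,k-1)$, so $\mathcal K$ contains one. Taking $c$ slightly above $c^+$ gives the profile $(k-1,k)$.

For (B), fix $c\in(c^-,c^+)$ and a nonzero $\delta\in\Delta$. At $z(c)$, balanced coalitions have zero slack and all others have positive slack. Add $(\varepsilon\delta_i,\varepsilon\delta_i)$ to each agent's bundle, which adds $\varepsilon\delta(S)$ to the slack of $S$. For small $\varepsilon>0$ the result is a feasible allocation, blocked exactly by the balanced $S$ with $\delta(S)<0$. Such an $S$ exists: take an agent of each type with the smallest $\delta_i$, noting that both minima are nonpositive and at least one is negative. Hence $\mathcal K$ contains such an $S$.

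For (C), only $k=1$ remains. At the endowment allocation, singletons have zero slack and $N_1$ has slack $v(1,0)+v(0,1)-1<0$. Hence $N_1\in\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:replica}]
Part (iii) is condition (A) of Proposition~\ref{prop:test}.

\medskip\noindent\emph{Step 1: The two families are coverings.}
Both satisfy (A) and (C). For (B), let $\delta\in\Delta$ have $\delta(S)\ge0$ for all balanced members $S$ of the family. We show that $\delta=0$, using the fact that the values $\delta(S)$ sum to zero over each of the partitions $\mathcal M$ and $\mathcal M'$.

For $\mathcal L_k$, this fact forces $\delta(S)=0$ for every $S\in\mathcal M\cup\mathcal M'$. Thus $\delta_{2_r}=-\delta_{1_r}=\delta_{2_{r+1}}$ for all $r$. So $\delta$ is constant on each type, and therefore zero.

For $\mathcal F_k$, it forces $\delta(P)\le0$ and $\delta(Q)\le0$. Since $\delta(P)+\delta(Q)=\delta(P\cup Q)\ge0$, both vanish, and the argument for $\mathcal L_k$ applies.

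\medskip\noindent\emph{Step 2: Lower bounds.}
Every covering has two unbalanced members by (A), so it remains to count its balanced members $S_1,\dots,S_n$. By (C), $n\ge1$, which gives $\mu(E_1)\ge3$.

If $n\le2k-2=\dim\Delta$, the $n-1$ equations $\delta(S_j)=0$, $2\le j\le n$, have a nonzero solution in $\Delta$. Changing its sign if necessary gives $\delta(S_1)\ge0$, contrary to (B). Hence $n\ge2k-1$ and $\mu(E_k)\ge2k+1$.

Finally, let $k=2$ and let $S$ be any of the four balanced pairs. The vector $\delta$ equal to $-1$ on $S$ and $1$ elsewhere lies in $\Delta$, and $S$ is the only balanced coalition on which its sum is negative. By (B), every covering contains all four pairs, so $\mu(E_2)\ge6$.

The coverings $\mathcal L_1$, $\mathcal L_2$ and $\mathcal F_k$ for $k\ge3$ attain these bounds, proving (i) and (ii).
\end{proof}

\end{document}
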